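# On the Best Incentive-Compatible Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent reports his covariates to a statistician, who uses an estimated linear model to act on his behalf. Eliaz and Spiegler (2022) showed that OLS elicits truthful reports in this setting, whereas penalized regression with variable selection does not. We ask which of all the estimators that elicit the truth is the most accurate. Up to lower-order terms in the number $K$ of covariates, and under a mild growth condition, one estimator is best at all parameter values simultaneously: the average of OLS and the sample mean with Akaike weights. When transfers are allowed, the James-Stein estimator takes its place. Both statements hold until the squared signal-to-noise ratio reaches roughly $3^K$, and this threshold is sharp up to polynomial factors.

## 1 Introduction

A platform that personalizes a service needs a model of what different users want, and it needs each user to say who he is. The method used for the first task affects the second. A user who knows that the platform's predictions are biased may correct the bias by describing himself falsely, even when the platform has only his interest in mind.

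Eliaz and Spiegler (2022) made this point in a model with $K$ binary characteristics, a balanced sample and normal noise. They showed that OLS is incentive-compatible, while LASSO and subset selection are not. This leaves the platform with a design problem. It would like to use shrinkage, and it is free to use any function of the data.

Our question is therefore: *among all incentive-compatible estimators, is there a best one?* One would expect a negative answer. Estimators are ordinarily good at some parameter values and poor at others, so that choosing among them requires a prior or a worst-case criterion.

We show that the answer is essentially positive. Measure mean squared error in units in which the error of OLS is $K$, and let $t^2$ be the error of setting all slopes to zero. Our main result is that the error of an incentive-compatible estimator is at least $\min\{K,t^2\}-O(\sqrt K)$ at *each* parameter value. The bound applies even to an estimator that was designed for that particular value. A single estimator is exactly incentive-compatible and meets the bound everywhere, up to $O(\sqrt K)$. It averages the full regression and the regression on a constant, using the weights derived from Akaike's information criterion.

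We then let the statistician attach payments to reports. The lower bound drops to about $Kt^2/(K+t^2)$. The James-Stein estimator, with an explicit payment rule, attains it up to an additive constant. Thus, to leading order, money can halve the error but cannot do more.

The lower bounds are for large $K$, and the first one excludes estimators whose error is somewhere doubly exponential in $K$. Both cover all parameters with $t^2\le 3^K/K^2$. Our last result shows that this range is nearly the largest possible. When only one variable is relevant and $t^2\ge K^53^K$, a suitably designed incentive-compatible estimator has error at most $2$.

## 2 Related literature

The model and the notion of incentive compatibility are due to Eliaz and Spiegler (2019, 2022). Caner and Eliaz (2024) give conditions under which LASSO and related estimators are asymptotically incentive-compatible. These papers examine given procedures. Eliaz and Spiegler (2019) point out that making the choice of procedure endogenous is difficult, because a non-Bayesian statistician has no obvious ex-ante objective. Our results show that, to leading order, she does not need a prior to make this choice. We know of no earlier determination of the lowest error that incentive compatibility permits at a given parameter value.

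Another literature studies the accuracy cost of incentives under an explicit conflict of interest. Agents there manipulate training labels (Dekel et al. (2010), Huang et al. (2026)) or change their features to obtain a higher score (Hardt et al. (2016), Kaur et al. (2026)). Our agent only wants an accurate prediction.

Neither of our two estimators is new. See Buckland et al. (1997) for Akaike weights, Leung and Barron (2006) for risk bounds on related mixtures, and James and Stein (1961). The expression $Kt^2/(K+t^2)$ is the known asymptotic limit on the accuracy of rotation-equivariant estimators (see Beran (1996)). We assume no symmetry, and obtain the same limit from incentives.

We also borrow several techniques. Adding two incentive constraints to obtain monotonicity is standard (Rochet (1987)). We repeatedly use the integration-by-parts identity of Stein (1981), and the proof of Proposition 4 ends with a Cramér-Rao argument. Lemma 2 bounds the minimal degree of a logarithmic derivation of a particular hyperplane arrangement, an invariant studied in general by Abe et al. (2019). Its proof is a specialization argument of the kind used in polynomial interpolation (Hirschowitz (1985)).

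## 3 A Model

An agent has characteristics $x\in\{0,1\}^K$, where $K\ge2$. His ideal action is $f=\beta_0+\sum_k\beta_kx_k$, and his loss from action $a$ is $(a-f)^2$. For every $x$, a statistician privately observes $N$ measurements of the ideal action. The measurement errors are independent $N(0,\sigma^2)$, and $\sigma$ is known.

It is convenient to change coordinates. Let $w_k=2x_k-1$ and $n=2^KN$, and measure actions in units of $\sigma/\sqrt n$. The ideal action becomes

$$f(w)=\theta_0+\theta\cdot w,\qquad \theta_k=\frac{\sqrt n\,\beta_k}{2\sigma}\quad(k=1,\dots,K).$$

The OLS coefficients $(Z_0,Z)$ are distributed $N((\theta_0,\theta),I)$, independently of the residuals. We write $\varepsilon=Z-\theta$ and $t=|\theta|$, where $|\cdot|$ is the Euclidean norm.

An *estimator* $(b_0,b)\in\mathbb R\times\mathbb R^K$ is any measurable, possibly randomized, function of the sample that has finite second moments at every parameter value. When the agent reports $r\in\{-1,1\}^K$, the statistician takes the action $b_0+b\cdot r$. She may also charge a payment $p(r)$, which is an integrable function of the sample.

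### 3.1 Incentive Compatibility

**Definition 1** *An estimator is **implementable** if there are payments such that*

$$\mathbb E\big[(b_0+b\cdot w-f(w))^2+p(w)\big]\le\mathbb E\big[(b_0+b\cdot r-f(w))^2+p(r)\big]$$

*for all $\theta_0,\theta,w,r$. It is **incentive-compatible** if this holds with $p\equiv0$.*

The second notion is that of Eliaz and Spiegler (2022). It says that honesty is optimal whatever the agent believes about the parameters.

### 3.2 Accuracy

The *risk* of an estimator is

$$R(\theta)=\mathbb E|b-\theta|^2 .$$

We fix an arbitrary $\theta_0$ and suppress it. The expected loss of a truthful agent, averaged uniformly over $w$, is $\mathbb E(b_0-\theta_0)^2+R(\theta)$. The first term equals $1$ for every estimator we construct, so omitting it changes our comparisons by at most $1$. OLS has risk $K$. The sample mean, for which $b=0$, has risk $t^2$.

Throughout, $L=3^K/K^2$. "Large $K$" means that $K$ exceeds an absolute constant, and the constants in $O(\cdot)$ are absolute.

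**Definition 2** *An estimator is **tame** if $R(\theta)\le e^{L}$ whenever $|\theta|^2\le3^K$.*

*Discussion: How restrictive are these conditions?*

Tameness allows the risk to be doubly exponential in $K$. By comparison, the penalized regressions of Eliaz and Spiegler have risk $O(K+t^2)$.

Our lower bounds apply when $t^2\le L$. In the original units, this means

$$\sum_{k=1}^K\beta_k^2\le\frac{4\sigma^2}{NK^2}\Big(\frac32\Big)^K .$$

For fixed $N$ and $\sigma$ and any fixed bound on the $|\beta_k|$, this holds once $K$ is large enough.

## 4 Analysis

### 4.1 Preliminary Observations

Incentives depend only on the estimator's first two moments. For $1\le j\le K$ and $0\le k\le K$, define

$$\mu(\theta)=\mathbb E\,b,\qquad A_{jk}(\theta)=\mathbb E\,[b_j(b_k-\theta_k)].$$

Let $V=\{-1,0,1\}^K\setminus\{0\}$. A lie is represented by the vector $v=(w-r)/2\in V$. By convention, $v_0=0$.

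**Lemma 1** *(i) An estimator is incentive-compatible if and only if, for all parameters and all $v\in V$,*

$$\sum_{k\ge0:\;v_k=0}\Big|\sum_{j=1}^Kv_jA_{jk}\Big|\le(v\cdot\theta)(v\cdot\mu).\tag{1}$$

*(ii) If it is implementable, then $(v\cdot\theta)(v\cdot\mu)\ge0$ for all parameters and all $v\in V$.*

The right-hand side of (1) is the direct cost of a lie. The left-hand side is what the agent can gain by using the lie to offset errors in the other coefficients.

### 4.2 Two Estimators

Consider estimators that shrink all slopes by a common factor, which depends on the overall fit:

$$b_0=Z_0,\qquad b=g(|Z|^2)\,Z.\tag{2}$$

Akaike's criterion favors the full regression over the regression on a constant by the margin $|Z|^2-2K$. Weighting each model in proportion to $\exp(-\mathrm{AIC}/2)$ gives (2) with

$$g(s)=\frac1{1+e^{K-s/2}} .$$

We call this the *Akaike estimator*.

**Proposition 1** *(i) Let $g:(0,\infty)\to[0,1]$ be measurable. The estimator (2) is incentive-compatible if and only if, up to a null set, either $g=0$ or $g(s)=1/(1+\lambda e^{-s/2})$ for some $\lambda\ge0$.*

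*(ii) For every $\theta$, the Akaike estimator satisfies*
$$R(\theta)\le\min\{K,t^2\}+\sqrt{3K/2}+6 .$$
*When $t^2=K$, its risk is $K-(1+o(1))\sqrt{K/(3\pi)}$ as $K\to\infty$.*

Thus, within this class, incentives single out the logistic form of Akaike's weights, including the factor $1/2$ in the exponent. Pre-testing, positive-part James-Stein and Ridge all fail.

The conclusion about Ridge corrects a passing remark in Section 4.2 of Eliaz and Spiegler (2022). For $K=2$ and $g\equiv c\in(0,1)$, condition (1) at $v=(1,0)$ reads $(1-c)|\theta_1\theta_2|\le\theta_1^2$, which can be violated. Their Lemma 4 yields the same inequality.

The *James-Stein estimator* is (2) with $g(s)=1-(K-2)/s$.

**Proposition 2** *For $K\ge3$, the James-Stein estimator is implemented by the payments*

$$p(r)=\frac{(K-2)(|Z|^2-K)}{|Z|^4}\,\big[(Z\cdot r)^2-|Z|^2\big].$$

*Its risk is at most $\dfrac{(K-1)t^2}{K-1+t^2}+2$.*

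The risk bound is classical. The payments sum to zero across reports in every sample. When $|Z|^2>K$, they tax reports that lead to extreme predictions, which removes the agent's motive to undo the shrinkage by exaggerating.

### 4.3 Optimality

We now drop every restriction on the estimator's form. By Lemma 1, $v\cdot\mu$ must vanish wherever $v\cdot\theta$ does. There are exponentially many such hyperplanes. The next lemma shows that only radial fields can respect all of them, unless their degree is exponentially high.

**Lemma 2** *Let $m\ge2$, and let $P:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $d$, where $m(d+2)\le2\cdot3^{m-2}$. Suppose that for every $v\in\{-1,0,1\}^m$, $v\cdot\theta=0$ implies $v\cdot P(\theta)=0$. Then $P(\theta)=Q(\theta)\,\theta$ for a scalar polynomial $Q$.*

Because the noise is normal, the estimator's moments extend to entire functions on $\mathbb C^K$. We apply Lemma 2 to their Taylor series. Define $F_{jk}(\theta)=\theta_j\mu_k(\theta)-\theta_k\mu_j(\theta)$.

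**Lemma 3** *Let $K$ be large, let $j,k\ge1$ be distinct, and let $\zeta\in\mathbb C^K$ satisfy $|\zeta|\le2\sqrt L$.*

*(i) If the estimator is implementable and $R(\theta)\le K$ for some $\theta$ with $|\theta|^2\le L$, then $|F_{jk}(\zeta)|\le e^{-L}$.*

*(ii) If the estimator is tame and incentive-compatible, then $|A_{jk}(\zeta)|\le e^{-L}$.*

The incentive inequalities have thus become equations, up to a doubly exponentially small error. This leads to our main results.

**Proposition 3** *For large $K$, every tame incentive-compatible estimator satisfies*

$$R(\theta)\ge\min\{K,t^2\}-O(\sqrt K)\qquad\text{for every }\theta\text{ with }t^2\le L .$$

By the last statement of Proposition 1, the order of the error term cannot be improved.

The following heuristic explains the bound. Let $X=b\cdot\theta/t^2$ be the share of the signal that the estimator retains, and let $Y=b\cdot\varepsilon/K$ be the share of the noise that it retains. The risk is roughly at least $t^2\,\mathbb E(1-X)^2+K\,\mathbb EY^2$. Differentiating the equations $A_{jk}=0$ gives, approximately, $\mathbb E[X(1-Y)]=0$. Consequently,

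$$\mathbb E(1-X)^2+\mathbb EY^2\approx1+\mathbb E(X-Y)^2\ge1 .$$

Ordinary shrinkage gains by keeping intermediate shares of both signal and noise, and incentives rule this out. The proof in the Appendix makes the argument exact.

**Proposition 4** *For large $K$, every implementable estimator satisfies*

$$R(\theta)\ge\frac{(K-1)t^2}{K-1+t^2}-e^{-L/2}\qquad\text{for every }\theta\text{ with }t^2\le L .$$

This result does not assume tameness. It therefore also shows that dropping tameness from Proposition 3 could cost at most a factor of two.

Combining the four propositions answers our question.

**Corollary 1** *Let $K$ be large. Simultaneously for all $\theta$ with $|\theta|^2\le L$:*

*(i) The Akaike estimator is incentive-compatible, and no tame incentive-compatible estimator improves on its risk by more than $O(\sqrt K)$.*

*(ii) The James-Stein estimator is implementable, and no implementable estimator improves on its risk by more than $3$.*

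The same conclusions hold on average under any prior supported in this range. Prior knowledge about which variables matter is therefore almost useless to a statistician who must respect incentives. To leading order, the ratio between the two optimal risks is $1+\min\{t^2/K,\,K/t^2\}$. Transfers are most valuable when $t^2=K$, where they halve the risk.

*Comment: Agents who expect small effects*

The proofs of Propositions 3 and 4 use the incentive constraints only for $\theta$ in an arbitrarily small neighborhood of zero. Securing the honesty of agents who believe that all effects are tiny already entails the full loss of accuracy.

### 4.4 Very Strong Signals

The restriction to $t^2\le L$ cannot be substantially relaxed.

**Proposition 5** *Let $K$ be large, and let $\theta^*=(t,0,\dots,0)$ with $t\ge\sqrt{K^53^K}$. There is a tame incentive-compatible estimator with $R(\theta^*)\le2$.*

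At $\theta^*$, the expressions in Propositions 3 and 4 are both close to $K$. Hence, the largest ball around zero on which those bounds hold has squared radius between $3^K/K^2$ and $K^53^K$. The base $3$ counts the agent's options for each characteristic: he can overstate it, understate it or report it correctly.

## 5 Conclusion

In the model of Eliaz and Spiegler, the requirement of truthful reporting comes close to choosing the statistician's estimator for her. Without transfers, she can do no better, to leading order, than the better of using all variables and using none. Akaike weights achieve this while keeping the agent honest. With transfers, she can also shrink all slopes by a common intermediate factor, and the James-Stein estimator finds the right one.

Several questions remain open. We do not know whether the leading term in Proposition 3 survives without tameness. Our optimal estimators use the value of $\sigma$, although the lower bounds apply equally to estimators that do not. Finally, our proofs rely on exact incentive compatibility and on actions that are linear in the report. It would be useful to know how the optimal risk falls when either requirement is relaxed.

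## References

[1] Abe, T., A. Dimca and G. Sticlaru (2019). Addition-deletion results for the minimal degree of logarithmic derivations of arrangements. arXiv:1908.06885.

[2] Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In Research Developments in Probability and Statistics, VSP, 91–110.

[3] Buckland, S. T., K. P. Burnham and N. H. Augustin (1997). Model selection: an integral part of inference. Biometrics 53, 603–618.

[4] Caner, M. and K. Eliaz (2024). Should humans lie to machines? The incentive compatibility of Lasso and GLM structured sparsity estimators. Journal of Business and Economic Statistics 42, 1379–1388.

[5] Dekel, O., F. Fischer and A. D. Procaccia (2010). Incentive compatible regression learning. Journal of Computer and System Sciences 76, 759–777.

[6] Eliaz, K. and R. Spiegler (2019). The model selection curse. American Economic Review: Insights 1, 127–140.

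[7] Eliaz, K. and R. Spiegler (2022). On incentive-compatible estimators. Games and Economic Behavior 132, 204–220.

[8] Hardt, M., N. Megiddo, C. Papadimitriou and M. Wootters (2016). Strategic classification. In Proceedings of ITCS'16, 111–122.

[9] Hirschowitz, A. (1985). La méthode d'Horace pour l'interpolation à plusieurs variables. Manuscripta Mathematica 50, 337–388.

[10] Huang, Y., Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen (2026). Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976.

[11] James, W. and C. Stein (1961). Estimation with quadratic loss. In Proceedings of the Fourth Berkeley Symposium, Vol. 1, 361–379.

[12] Judge, G. G. and M. E. Bock (1978). The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics. North-Holland.

[13] Kaur, J. N. et al. (2026). Strategic feature selection. arXiv:2606.18867.

[14] Leung, G. and A. R. Barron (2006). Information theory and mixing least-squares regressions. IEEE Transactions on Information Theory 52, 3396–3410.

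[15] Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics 16, 191–200.

[16] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9, 1135–1151.

## Appendix: Proofs

For a random vector $X$, let $\|X\|=(\mathbb E|X|^2)^{1/2}$. We write $X=O_*(a)$ if $(\mathbb E|X|^m)^{1/m}\le C_ma$ for every $m\ge1$, where $C_m$ depends only on $m$. By Hölder's inequality, such bounds can be multiplied. When $t>0$, let $u=\theta/t$. Stein's identity states that $\mathbb E[\varepsilon_kh(Z)]=\mathbb E[\partial_kh(Z)]$ for weakly differentiable $h$ with $\mathbb E|\nabla h(Z)|<\infty$.

### Proof of Lemma 1

The pairs $w\ne r$ are exactly the pairs $w=y+v$, $r=y-v$, where $v\in V$, $y_k=0$ if $v_k\ne0$, and $y_k=\pm1$ otherwise. Let $H=(b_0-\theta_0)+(b-\theta)\cdot y$. Type $w$ experiences the error $H-v\cdot\theta+v\cdot b$ if he is truthful, and the error $H-v\cdot\theta-v\cdot b$ if he reports $r$. Before payments, the lie raises his expected loss by

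$$4(v\cdot\theta)(v\cdot\mu)-4\,\mathbb E[(v\cdot b)H].$$

For type $r$ reporting $w$, the second term changes sign. Adding the two incentive constraints cancels the payments and proves (ii).

Without payments, the two constraints say that $|\mathbb E[(v\cdot b)H]|\le(v\cdot\theta)(v\cdot\mu)$. Maximizing the left-hand side over the signs $y_k$ gives (1). ■

### Proof of Proposition 1

Write $h_m=\mathbb E\,h(\chi^2_m(t^2))$, where $\chi_m^2(t^2)$ is the squared length of an $N(\vartheta,I_m)$ vector with $|\vartheta|=t$. We use the standard identities (Judge and Bock (1978), Appendix B)

$$\mathbb E[h(|Z|^2)Z]=h_{K+2}\,\theta,\qquad\mathbb E[h(|Z|^2)ZZ^\top]=h_{K+2}\,I+h_{K+4}\,\theta\theta^\top,\tag{3}$$

which hold whenever the expectations exist.

(i) Since $Z_0$ and $Z$ are independent, $A_{j0}=0$. By (3), $\mu=g_{K+2}\theta$, and for distinct $j,k\ge1$,

$$A_{jk}=\big((g^2)_{K+4}-g_{K+2}\big)\,\theta_j\theta_k .$$

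If the coefficient vanishes for all $t>0$, then (1) holds. Conversely, (1) at $v=(1,0,\dots,0)$ implies $|A_{12}|\le\theta_1^2$. Letting $\theta_1\to0$ and $\theta_2\to t$ on the sphere of radius $t$ shows that the coefficient vanishes.

A $\chi^2_{K+4}(t^2)$ variable is the sum of a $\chi^2_{K+2}(t^2)$ variable and an independent exponential variable with mean $2$. By completeness of the normal location family in $\mathbb R^{K+2}$, the coefficient therefore vanishes for all $t$ if and only if

$$g(s)=\frac12\int_s^\infty g(y)^2e^{(s-y)/2}\,dy\quad\text{for almost every }s.\tag{4}$$

After modification on a null set, a solution of (4) is continuously differentiable and satisfies $2g'=g-g^2$. Conversely, a bounded solution of this differential equation satisfies (4), as we see by integrating $(ge^{-s/2})'=-g^2e^{-s/2}/2$. The solutions with values in $[0,1]$ are the ones stated.

(ii) By (4), $(g^2)_{m+2}=g_m$ for every $m$. Hence, (3) gives

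$$R=Kg_K+t^2(1-g_{K+2})\le Kg_K+t^2(1-g_K),\tag{5}$$

where the inequality holds because $g$ is increasing.

Let $\Lambda$ be an independent standard logistic variable, and let $W=|Z|^2-2K-2\Lambda$. Then $g_K=\Pr(W>0)$. The mean of $W$ is $a=t^2-K$, and its variance is $S+4a$, where $S=6K+4\pi^2/3$. By (5) and the one-sided Chebyshev inequality,

$$R-\min\{K,t^2\}\le\frac{|a|(S+4a)}{S+4a+a^2}\le\frac{|a|S}{S+a^2}+4\le\frac{\sqrt S}2+4\le\sqrt{3K/2}+6 .$$

Finally, let $t^2=K$. By (3) and the equality in (5),

$$R=K-\sqrt K\,\mathbb E[g(|Z|^2)\,u\cdot\varepsilon].$$

The pair $\big(u\cdot\varepsilon,\,(|Z|^2-2K)/\sqrt K\big)$ converges in distribution to $(G_1,\,2G_1+\sqrt2G_2)$, where $G_1,G_2$ are independent standard normal variables. By uniform integrability, the expectation converges to $\mathbb E[G_1\mathbf 1\{2G_1+\sqrt2G_2>0\}]=1/\sqrt{3\pi}$. ■

### Proof of Proposition 2

By (3), $\mu=\phi\theta$, where

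$$\phi=1-(K-2)\,\mathbb E[1/\chi^2_{K+2}(t^2)]\ge2/K>0 .$$

Let $h=g-g^2-2g'$, so that $h(s)=(K-2)(s-K)/s^2$. For distinct $j,k\ge1$, Stein's identity gives

$$A_{jk}=\mathbb E[b_j(b_k-Z_k)+\partial_kb_j]=-\mathbb E[h(|Z|^2)Z_jZ_k].$$

Therefore,

$$\mathbb E\,p(r)=-\sum_{j\ne k}r_jr_kA_{jk}=\phi(\theta\cdot r)^2-\mathbb E(b\cdot r)^2+\mathbb E|b|^2-\phi t^2 .$$

The expected loss of type $w$ from report $r$, including the payment, is thus $\phi\,(\theta\cdot r-\theta\cdot w)^2$ plus a term that does not depend on $r$. It is minimized at $r=w$.

The risk is $K-(K-2)^2\,\mathbb E[1/(K-2+2\Pi)]$, where $\Pi$ is Poisson with mean $t^2/2$ (James and Stein (1961)). By Jensen's inequality, this is at most $2+(K-2)t^2/(K-2+t^2)$, which implies the stated bound. ■

### Proof of Lemma 2

We first prove a statement about polynomials in one variable.

**Claim 1** *Let $a,\ell\ge1$ and $k\ge0$ be integers with $(k+2)\ell\le2a3^k$. For almost every $p=(p_0,\dots,p_k)$, the only vector $\psi=(\psi_0,\dots,\psi_k)$ of univariate polynomials of degree less than $\ell$ that satisfies*

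$$v\cdot\psi(v\cdot p)=0\quad\text{for all }v\in\{-a,\dots,a\}\times\{-1,0,1\}^k\tag{6}$$

*is $\psi=0$.*

**Proof.** The conclusion says that a matrix whose entries are polynomials in $p$ has full column rank. It therefore suffices to find one suitable $p$. We use induction on $k$. If $k=0$, take $p_0=1$. Then $\psi_0$ has $2a\ge\ell$ roots, so it is zero.

Let $k\ge1$, and define

$$c=\Big\lceil\frac{\ell}{2\cdot3^{k-1}}\Big\rceil,\qquad q=2a+1-c,\qquad a'=a+q .$$

Since $\ell/(2\cdot3^{k-1})\le3a/(k+2)\le a$, we have $1\le c\le a$, and hence $a<q\le2a$. Moreover,

$$2a'3^{k-1}>2a3^k-\ell\ge(k+1)\ell .$$

By induction, we can choose $(p_0,p_2,\dots,p_k)$ that is suitable for $(a',k-1)$ and has rationally independent coordinates. Set $p_1=qp_0$.

Suppose that $\psi$ satisfies (6). Take one of the $c$ positive integers $j\in\{q-a,\dots,a\}$, a sign, and a vector $y\in\{-1,0,1\}^{k-1}$. The vectors $(\pm j,0,y)$ and $(\pm(j-q),\pm1,y)$ both appear in (6), and they have the same inner product $s$ with $p$. Subtracting their equations gives $\psi_1(s)=q\psi_0(s)$. We obtain $2c3^{k-1}\ge\ell$ distinct values of $s$ in this way, so $\psi_1\equiv q\psi_0$.

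Now (6) depends on $(v_0,v_1)$ only through $v_0+qv_1$, which takes every value in $\{-a',\dots,a'\}$. By the choice of $(p_0,p_2,\dots,p_k)$, it follows that $\psi=0$. □

To prove the lemma, write $\theta=(s,p)$ with $p\in\mathbb R^{m-1}$, and write $P=(P_1,\tilde P)$. Define

$$\psi(s)=s\,\tilde P(s,p)-P_1(s,p)\,p .$$

For $y\in\{-1,0,1\}^{m-1}$, the hypothesis with $v=(-1,y)$ gives $y\cdot\tilde P=P_1$ at $s=y\cdot p$. Hence, $y\cdot\psi(y\cdot p)=0$. Claim 1, with $a=1$, $k=m-2$ and $\ell=d+2$, shows that $\psi=0$ for almost every $p$. Thus, $\theta_1P_j\equiv\theta_jP_1$ for all $j$. It follows that $\theta_1$ divides $P_1$, and we take $Q=P_1/\theta_1$. ■

### Proof of Lemma 3

*Step 1: Analytic extension.* Let $X$ be a statistic that is integrable at every parameter value. Fix a real $\theta$ and let $h=\zeta-\theta$. The likelihood-ratio formula

$$\mathbb E_\zeta X=\mathbb E_\theta\Big[X\exp\Big(\sum_kh_k\varepsilon_k-\tfrac12\sum_kh_k^2\Big)\Big]$$

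extends the expectation of $X$ to an entire function of $\zeta\in\mathbb C^K$. By uniqueness of analytic continuation, the extension does not depend on $\theta$. In particular, $\mu$, $F_{jk}$ and $A_{jk}$ are entire. The Cauchy-Schwarz inequality gives

$$|\mu(\zeta)|\le(\mathbb E_\theta|b|^2)^{1/2}\,e^{|\zeta-\theta|^2/2}.\tag{7}$$

Also, for real $\eta$,

$$A_{jk}(\theta+i\eta)=e^{|\eta|^2/2}\,\mathbb E_\theta\big[b_j(b_k-\theta_k-i\eta_k)\,e^{i\eta\cdot\varepsilon}\big].\tag{8}$$

*Step 2: The relevant Taylor series at zero have no terms of degree $d<D$, where $D=3^K/(14K)$.* For large $K$, every such $d$ satisfies the degree condition of Lemma 2, both for $m=K$ and for $m=K-1$.

Suppose that the estimator is implementable. By Lemma 1(ii) and continuity, $v\cdot\mu$ vanishes on the hyperplane $v\cdot\theta=0$. Expanding along rays in this hyperplane shows that each homogeneous part of $\mu$ has the same property. By Lemma 2, the parts of degree below $D$ are polynomial multiples of $\theta$. They contribute nothing to $F_{jk}$.

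Suppose now that the estimator is incentive-compatible, and fix $k\ge1$. For $v\in V$ with $v_k=0$, condition (1) gives

$$\Big|\sum_jv_jA_{jk}\Big|\le(v\cdot\theta)(v\cdot\mu).$$

Both factors on the right vanish on $v\cdot\theta=0$. Hence, $\sum_jv_jA_{jk}$ vanishes there together with its gradient, and so does each of its homogeneous parts.

Let $P$ be the degree-$d$ part of $(A_{jk})_{j\ne k}$. Fix $\theta_k$, and regard $P$ as a polynomial map of the remaining coordinates $\theta_{-k}$. Lemma 2 gives $P=Q\,\theta_{-k}$. On the hyperplane $v\cdot\theta=0$, the gradient of $v\cdot P=Q\,(v\cdot\theta)$ is $Qv$. Thus, $Q$ vanishes on $(3^{K-1}-1)/2>d$ distinct hyperplanes. It follows that $Q=0$, and therefore $P=0$.

*Step 3: The bound.* Let $|\zeta|\le6\sqrt L$. In case (i), apply (7) at the given $\theta$, where $\|b\|\le2\sqrt L$. This yields

$$|F_{jk}(\zeta)|\le24L\,e^{49L/2}\le e^{25L}.$$

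In case (ii), apply (8) at $\theta=\operatorname{Re}\zeta$. Since $36L\le3^K$, tameness yields

$$|A_{jk}(\zeta)|\le e^{18L}\big(e^{L/2}+6\sqrt L\big)^2\le e^{25L}.$$

By Step 2 and the Schwarz lemma on complex lines through zero, the relevant function is at most $e^{25L}3^{-D}$ in modulus when $|\zeta|\le2\sqrt L$. Since $D=KL/14$, this is at most $e^{-L}$ for large $K$. ■

### Proof of Proposition 3

Fix $\theta$ with $0<t^2\le L$; the case $t=0$ is trivial. Let $\circ$ denote the coordinatewise product.

*Step 1: A bounded substitute for $\varepsilon/\sqrt K$.* Define

$$\nu(y)=|y|+|u\cdot y|+2|u\circ y|,\qquad\Delta(y)=|\nu(y)-\sqrt K|,\qquad\xi^0(y)=\frac{(2\sqrt K-\nu(y))_+}{K}\,y .$$

The function $\nu$ is a norm, and $|y|\le\nu(y)\le4|y|$. The field $\xi^0$ satisfies $\nu(\xi^0)\le1$, vanishes for $|y|\ge2\sqrt K$, and is Lipschitz with constant $10/\sqrt K$. Since $y\cdot\nabla\nu=\nu$, we have, almost everywhere,

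$$\operatorname{div}\xi^0=(2\sqrt K-\nu)_+-\frac\nu K\mathbf 1\{\nu<2\sqrt K\}.$$

Let $Y$ have independent coordinates with density proportional to $(\sin(\sqrt Kx)/x)^4$. Then $\mathbb E|Y|^2=3/4$, and the characteristic function of $Y$ vanishes outside the cube $[-4\sqrt K,4\sqrt K]^K$. Define $\xi(y)=\mathbb E\,\xi^0(y+Y)$. Averaging the properties of $\xi^0$ gives

$$\nu(\xi)\le1,\qquad|\partial_k\xi_k|\le\frac{10}{\sqrt K},$$

$$\Big|\xi(y)-\frac y{\sqrt K}\Big|\le\frac{10}{\sqrt K}+\frac{|y|\Delta(y)}K,\qquad|\operatorname{div}\xi(y)-\sqrt K|\le\Delta(y)+6 .$$

By Fourier inversion, $\xi_k(y)=\int e^{i\eta\cdot y}\hat\xi_k(\eta)\,d\eta$. Here $\hat\xi_k$ vanishes outside the cube, and $|\hat\xi_k|\le\int|\xi_k^0|\le(4\sqrt K)^K$. Hence, $\int|\hat\xi_k|\le(32K)^K$.

From now on, $\xi$ and its derivatives are evaluated at $\varepsilon$. Each of $|\varepsilon|-\sqrt K$, $u\cdot\varepsilon$ and $u\circ\varepsilon$ is $O_*(1)$. For the last of these, note that $|u\circ\varepsilon|^2$ is a convex combination of the $\varepsilon_k^2$. Therefore, $\Delta(\varepsilon)=O_*(1)$, and

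$$\xi=\frac{\varepsilon}{\sqrt K}+O_*(K^{-1/2}),\qquad\operatorname{div}\xi=\sqrt K+O_*(1).$$

In particular, $u\cdot\xi$ and $u\circ\xi$ are $O_*(K^{-1/2})$, and $\xi\cdot\varepsilon=\sqrt K+O_*(1)$.

*Step 2: A matrix with zero diagonal.* Define

$$T=u\xi^\top-\operatorname{diag}(u\circ\xi),\qquad\tau_j=u_j\sum_{k\ne j}\partial_k\xi_k .$$

For every $x\in\mathbb R^K$ and every realization of $\varepsilon$,

$$x^\top Tx\le\Big(\frac{|\xi|+u\cdot\xi}2+|u\circ\xi|\Big)|x|^2\le\frac{|x|^2}2 .\tag{9}$$

We have $Tx=(\xi\cdot x)u-u\circ\xi\circ x$ and $T^\top x=(u\cdot x)\xi-u\circ\xi\circ x$. Together with Step 1 and $|\xi|\le1$, these formulas give

$$\begin{gathered}\tau=\sqrt K\,u+O_*(1),\qquad T\varepsilon=\sqrt K\,u+O_*(1),\qquad T^\top\varepsilon=O_*(1),\\ Tu=O_*(K^{-1/2}),\qquad T^\top u=\varepsilon/\sqrt K+O_*(K^{-1/2}).\end{gathered}\tag{10}$$

*Step 3: The incentive constraint.* Define

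$$J(b)=\mathbb E\big[b^\top T(b-\theta)-b\cdot\tau\big]=\sum_{j\ne k}u_j\,\mathbb E\big[b_j\big((b_k-\theta_k)\xi_k-\partial_k\xi_k\big)\big].$$

By (8) and Fubini's theorem,

$$J(b)=\sum_{j\ne k}u_j\int e^{-|\eta|^2/2}A_{jk}(\theta+i\eta)\,\hat\xi_k(\eta)\,d\eta .$$

On the cube, $|\theta+i\eta|^2\le L+16K^2\le4L$. Lemma 3(ii) therefore gives

$$|J(b)|\le K^2(32K)^Ke^{-L}\le1$$

for large $K$. For OLS, $A_{jk}\equiv0$ whenever $j\ne k$, so $J(Z)=0$.

*Step 4: The case $t^2\le K$.* We may assume that $R(\theta)\le t^2$, so that $\|b\|\le2\sqrt K$. By (9) and (10),

$$-1\le J(b)=\mathbb E[b^\top Tb]-t\,\mathbb E[b\cdot Tu]-\mathbb E[b\cdot\tau]\le\tfrac12\|b\|^2-\sqrt K\,\mathbb E[b\cdot u]+O(\sqrt K).$$

Multiplying by $2t/\sqrt K\le2$ yields $2t\,\mathbb E[b\cdot u]\le\|b\|^2+O(\sqrt K)$. Hence,

$$R(\theta)=t^2+\|b\|^2-2t\,\mathbb E[b\cdot u]\ge t^2-O(\sqrt K).$$

*Step 5: The case $t^2>K$.* We may assume that $R(\theta)\le K$. Let $c=b-Z$, so that $\|c\|\le2\sqrt K$. Since $J(Z)=0$,

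$$J(b)=\mathbb E[c^\top Tc]+\mathbb E[c\cdot T^\top Z]+\mathbb E[c\cdot(T\varepsilon-\tau)].$$

Substitute $Z=tu+\varepsilon$, and apply (9) and (10):

$$-1\le\tfrac12\|c\|^2+\frac t{\sqrt K}\,\mathbb E[c\cdot\varepsilon]+O(t).$$

Multiplying by $2\sqrt K/t\le2$ yields $\|c\|^2+2\,\mathbb E[c\cdot\varepsilon]\ge-O(\sqrt K)$. Hence,

$$R(\theta)=K+\|c\|^2+2\,\mathbb E[c\cdot\varepsilon]\ge K-O(\sqrt K).\qquad\blacksquare$$

### Proof of Proposition 4

We may assume that $t>0$ and $R(\theta)\le K$. Lemma 3(i) and Cauchy's estimate on a unit disc give $|\partial_kF_{jk}(\theta)|\le e^{-L}$. Let $b^\perp=b-(u\cdot b)u$. Since $\partial_k\mu_j=\mathbb E[b_j\varepsilon_k]$, differentiation gives

$$\sum_{j,k}u_j\,\partial_kF_{jk}(\theta)=t\,\mathbb E[b^\perp\cdot\varepsilon]-(K-1)\,\mathbb E[u\cdot b].$$

The component of $\varepsilon$ orthogonal to $u$ has second moment $K-1$. Also, $R(\theta)=\|t-u\cdot b\|^2+\|b^\perp\|^2$. Two applications of the Cauchy-Schwarz inequality now give

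$$(K-1)t-K^2e^{-L}\le(K-1)\|t-u\cdot b\|+t\sqrt{K-1}\,\|b^\perp\|\le\sqrt{(K-1)(K-1+t^2)R(\theta)} .$$

Let $\Phi=(K-1)t^2/(K-1+t^2)\le K$. We have shown that $\sqrt{R(\theta)}\ge\sqrt\Phi-K^2e^{-L}$. Therefore, $R(\theta)\ge\Phi-2K^{5/2}e^{-L}\ge\Phi-e^{-L/2}$. ■

### Proof of Proposition 5

In this proof, $t=|\theta^*|$ is fixed and $\theta$ is arbitrary. Let $\eta=\theta-\theta^*$, $\kappa=\pi/(2t)$, $\delta^2=3^K/t^2\le K^{-5}$ and $V_1=\{v\in V:v_1=1\}$. Define

$$q(\theta)=e^{-\delta^2|\eta|^2}\prod_{v\in V_1}\cos^2(\kappa\,v\cdot\eta)=e^{-\delta^2|\eta|^2}\prod_{v\in V_1}\sin^2(\kappa\,v\cdot\theta).$$

We will construct an estimator in which $b_0=Z_0$ is independent of $b$, and

$$\mathbb Eb_1=\theta_1,\qquad\mathbb Eb_k=(1-q)\theta_k\quad(k\ge2),\qquad\mathbb E[b_jb_k]=(1-q)\theta_j\theta_k\quad(1\le j<k).\tag{11}$$

*Step 1: These moments ensure incentive compatibility.* For $j\ne k$, the only terms $A_{jk}$ that can be non-zero are $A_{1k}=-q\theta_1\theta_k$ with $k\ge2$. If $v_1=0$, condition (1) reads $0\le(1-q)(v\cdot\theta)^2$, which holds. By symmetry, it remains to consider $v\in V_1$. Let $S=\sum_{k\ge2}|\theta_k|$, and let $|\cdot|_1$ denote the $\ell_1$ norm. Since $v\cdot\mu=v\cdot\theta-q\sum_{k\ge2}v_k\theta_k$, condition (1) follows from

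$$q\,S\,|\theta|_1\le(v\cdot\theta)^2 .$$

If $|\eta|_1\le t/4$, the left-hand side is at most $5t^2/16$ and the right-hand side is at least $9t^2/16$. Otherwise, $S|\theta|_1\le5|\eta|_1^2\le5K|\eta|^2$. Using $q\le e^{-\delta^2|\eta|^2}\kappa^2(v\cdot\theta)^2$, we obtain

$$q\,S\,|\theta|_1\le\frac{5K\kappa^2}{\delta^2}(v\cdot\theta)^2=\frac{5\pi^2K}{4\cdot3^K}(v\cdot\theta)^2\le(v\cdot\theta)^2 .$$

*Step 2: An unbiased estimator of $1-q$.* Let

$$\Omega=\sqrt2\,\delta\,G+\kappa\sum_{v\in V_1}(s_v+s_v')\,v,$$

where $G\sim N(0,I_K)$, the $s_v$ and $s_v'$ are uniform signs, and all are independent. Then $q(\theta)=\mathbb E\cos(\Omega\cdot\eta)$.

Because $\sum_{v\in V_1}(v\cdot\lambda)^2\le3^{K-1}|\lambda|^2$ and $\kappa^23^{K-1}\le\delta^2$, we have $\mathbb Ee^{\lambda\cdot\Omega}\le e^{2\delta^2|\lambda|^2}$ for all $\lambda\in\mathbb R^K$. Let $a=1/(16K\delta^2)\ge1$. Averaging over $\lambda\sim N(0,2aI)$ gives

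$$\mathbb Ee^{a|\Omega|^2}\le\Big(1-\frac1{2K}\Big)^{-K/2}\le2 .$$

Hence, $\omega=\mathbb E[|\Omega|^2e^{|\Omega|^2/2}]\le4/a\le64K^{-4}$. Define

$$\gamma(z)=1-\mathbb E_\Omega\big[e^{|\Omega|^2/2}\cos(\Omega\cdot(z-\theta^*))\big].$$

Then $\mathbb E_\theta\gamma(Z)=1-q(\theta)$ for all $\theta$. The function $\gamma$ and its first and second partial derivatives are bounded by an absolute constant. Moreover, $|\gamma(\theta^*)|\le\omega$, $\nabla\gamma(\theta^*)=0$, and the Hessian of $\gamma$ has operator norm at most $\omega$ everywhere. Under $\theta^*$, therefore, $\gamma$ and these derivatives, evaluated at $Z$, are bounded by $\omega(1+|\varepsilon|^2)=O_*(K^{-3})$.

*Step 3: The estimator.* Let $m_1(z)=z_1$, and let $m_k(z)=z_k\gamma(z)-\partial_k\gamma(z)$ for $k\ge2$. Define a symmetric matrix $\Sigma(z)$ by

$$\Sigma_{jk}=(z_j-m_j)m_k-\partial_jm_k\quad(j<k),\qquad\Sigma_{kk}=\sum_{j\ne k}|\Sigma_{jk}| .$$

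It is diagonally dominant, and hence positive semidefinite. Set

$$b_0=Z_0,\qquad b=m(Z)+\Sigma(Z)^{1/2}\,\Gamma,$$

where $\Gamma\sim N(0,I_K)$ is independent of $(Z_0,Z)$. The vector $\Gamma$ can be computed from the regression residuals. By Stein's identity,

$$\mathbb Eb_k=\theta_k\,\mathbb E\gamma(Z)\quad(k\ge2),\qquad\mathbb E[b_jb_k]=\mathbb E[Z_jm_k-\partial_jm_k]=\theta_j\,\mathbb Em_k\quad(j<k).$$

This proves (11). The uniform bounds on $\gamma$ and its derivatives give $R(\theta)=O(K^2(1+|\theta|^2))$, so the estimator is tame.

Under $\theta^*$, the variables $Z_2,\dots,Z_K$ are standard normal, and $Z_1-m_1=0$. By Step 2, every $m_k$ with $k\ge2$ and every off-diagonal $\Sigma_{jk}$ is $O_*(K^{-3})$. Hence, for large $K$,

$$R(\theta^*)=1+\sum_{k\ge2}\mathbb Em_k^2+\sum_{j\ne k}\mathbb E|\Sigma_{jk}|=1+O(1/K)\le2 .\qquad\blacksquare$$
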